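# Optimal Query Sequences of Superlinear Length for Additive Preferences under a Uniform Prior

Claude

*Autonomous unpublished manuscript*

***Abstract*—A negotiating agent that questions its user should obtain as much information as possible from each answer. Consider a truthful user with a linear additive utility on $n$ issues, a uniform prior on the issue weights, and an agent that knows only a best and a worst outcome, of utilities 1 and 0. Magra, Baarslag and Spreij showed that this agent can ask $n-1$ outcome comparisons in a row, each of which exactly halves the remaining prior mass. Under the same assumptions, we give a deterministic polynomial-time strategy that, for large $n$, asks $\Omega(n\log^2 n/\log\log n)$ such comparisons whatever the answers are. It asks $\Omega(n\log^2 n)$ of them outside a set of weights of prior mass $\exp(-n^{\Omega(1)})$. We also show that no strategy can guarantee more than $\binom n2$, and that a polynomial-time strategy with $\omega(n\log^2 n)$ would improve on the Karmarkar–Karp bound for number balancing.**

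## I. Introduction

An agent that negotiates for a person has to know how that person trades one issue against another. It can learn this from comparisons of outcomes, but every question takes the user's time. It is therefore useful to know for how long an agent can keep asking questions that are as informative as possible.

Some methods ask their questions during the negotiation and select them by their expected effect on the deal [2]. Others work beforehand, for instance by fitting a utility to ranked outcomes [3]. Polyhedral methods in conjoint analysis look for questions that split the remaining candidates into roughly equal parts [4].

Magra, Baarslag and Spreij [1] measure a query by its information potential, the reduction of uncertainty under the least favorable answer. A comparison has the largest possible potential when it splits the current belief exactly in half. Their main theorem concerns a linear additive utility on $n$ issues, a uniform prior, and an agent that knows only the best and worst outcomes. It states that their algorithm OQS-n finds $n-1$ exactly halving queries in succession. We know of no longer guarantee in the literature.

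The available queries compare two subset sums of the weights. Such comparisons are also studied in [5], [6], where the aim is to bound the total number needed for a task, and no single query has to halve anything exactly. Musin [7] studies exact equipartitions of the simplex by mutually orthogonal hyperplanes, of which there can be at most $n-1$.

We show that, under the assumptions of [1], the number of exactly halving queries per issue grows without bound. For large $n$, Theorem 1 gives $\Omega(n\log^2 n/\log\log n)$ of them for every user, and $\Omega(n\log^2 n)$ for all but a vanishing fraction of users. Section II sets up the problem. Subsection III-A gives a simple strategy that beats $n-1$ for every $n\ge3$, and the rest of section III proves the main theorem. Section IV examines how far it could be improved.

Several ingredients are borrowed. Lueker [9] and Yakir [10] used exponential variables to analyze differencing algorithms, and our Lemma 1 is a case of [11, Lemma 1]. The plan of working in rounds, each of which shrinks the numbers by a power of $n$ and doubles their supports, is that of Karmarkar and Karp [8]. We also use tournament merging [12] and multiplicative weights [13]. The new step is to arrange the rounds so that every comparison is exactly fair and almost all $n$ dimensions stay in use, whatever the user answers.

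## II. The Querying Framework

We work in the setting of [1, Section III-B]. The domain is $\Omega=I_1\times\dots\times I_n$. The user's utility is $u^*(\omega)=\sum_i\theta_i^*u_i^*(\omega_i)$, where the $u_i^*$ take values in $[0,1]$ and $\theta^*$ lies in the standard simplex $\Delta^{n-1}$. Three assumptions hold throughout:

1) The prior $\Pi$ on $\Delta^{n-1}$ is uniform.
2) The user answers truthfully.
3) The agent knows outcomes $\omega^{\max}$ and $\omega^{\min}$ of utilities 1 and 0.

For $S\subseteq[n]$, let $\omega^S$ agree with $\omega^{\max}$ on $S$ and with $\omega^{\min}$ elsewhere, so that $u^*(\omega^S)=\sum_{i\in S}\theta_i^*$. The query space is

$$\mathcal Q_{n,1}=\{(\omega^S\ge\omega^{S'}?):S,S'\subseteq[n],\ S\cap S'=\varnothing\}.$$

Call a vector *ternary* if it lies in $\{-1,0,1\}^n$. We identify a query with the ternary vector $a=1_S-1_{S'}$. Its answer is yes exactly when $a\cdot\theta^*\ge0$. The *support* of a vector is the set of issues at which it is nonzero. Logarithms are in base 2.

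**Definition 1** (Information Potential [1])**.** Let $P$ be the posterior set, consisting of the weights consistent with the answers so far. If a query splits $P$ into $P_0$ and $P_1$, its information potential is

$$\min_{i\in\{0,1\}}-\log\frac{\Pi(P_i)}{\Pi(P)}.$$

This is at most 1. We call the query *perfect* if it equals 1, that is, if $\Pi(P_0)=\Pi(P_1)$.

### A. The Length Problem

Problem 1 of [1] asks for a sequence of queries, each of positive and maximal potential given the earlier answers. Any sequence of perfect queries is a solution.

**Definition 2** (Perfect Strategy)**.** A perfect strategy is a deterministic rule that, given the answers so far, either stops or asks a perfect query from $\mathcal Q_{n,1}$. We write $T(\theta^*)$ for the number of queries that it asks when the weights are $\theta^*$.

**Problem 1.** Find $D(n)$, the largest $k$ such that some perfect strategy has $T(\theta^*)\ge k$ for all $\theta^*\in\Delta^{n-1}$.

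In this notation, [1, Theorem 2] gives $D(n)\ge n-1$. Under a perfect strategy, each sequence of $k$ answers has prior probability $2^{-k}>0$. A guarantee for all $\theta^*$, including those that produce ties, is therefore the same as a guarantee for all sequences of answers.

### B. Frames and Races

Let $X=(X_1,\dots,X_n)$ have independent exponential coordinates of rate 1. Then $X/\sum_iX_i$ has law $\Pi$. Answers do not change under positive scaling, so we compute all probabilities with $X$ in place of $\theta^*$.

**Definition 3** (Frame)**.** A frame is a list of *members* $f_1,\dots,f_n\in\mathbb Z^n$ with *rates* $\lambda_1,\dots,\lambda_n>0$ such that, conditionally on the answers so far, the $f_j\cdot X$ are independent exponential variables with these rates.

Initially the unit vectors $e_1,\dots,e_n$ form a frame with all rates 1.

**Lemma 1.** Let $f,g$ be two members of a frame with the same rate $\lambda$, and suppose that $g-f$ is ternary. Then the query $g-f$ is perfect. After the answer yes, we obtain a frame by giving $f$ the rate $2\lambda$ and replacing $g$ by $g-f$, with rate $\lambda$. After the answer no, the same holds with $f$ and $g$ exchanged.

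*Proof.* The variables $Y=f\cdot X$ and $Z=g\cdot X$ are independent with the same continuous law, so $Y\le Z$ has probability $1/2$. Given this event, the density of $(Y,Z-Y)$ at $(y,d)\in(0,\infty)^2$ is

$$2\lambda^2e^{-\lambda y}e^{-\lambda(y+d)}=2\lambda e^{-2\lambda y}\cdot\lambda e^{-\lambda d}.$$

The other members are independent of $(Y,Z)$, so they are unaffected. The answer no is symmetric. □

We call this query a *race* between $f$ and $g$. The member whose rate doubles is the *winner*.

## III. Long Optimal Sequences in Multi-Issue Domains

Races can go on as long as two members of equal rate have a ternary difference. The difficulty is that repeated subtraction makes supports overlap, which produces coefficients outside $\{-1,0,1\}$.

### A. A Simple Recursive Strategy

**Proposition 1.** We have $D(3)\ge3$ and, for $n\ge2$,

$$D(n)\ge\lfloor n/2\rfloor+D(\lfloor n/2\rfloor)+D(\lceil n/2\rceil).\tag{1}$$

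In particular, $D(n)\ge n$ for all $n\ge3$, and $D(n)\ge\frac12n\log n$ when $n$ is a power of 2.

*Proof.* Race the unit vectors in $\lfloor n/2\rfloor$ disjoint pairs. The winners form a family of $\lfloor n/2\rfloor$ members of rate 2. The differences, with the unpaired unit vector if there is one, form a family of $\lceil n/2\rceil$ members of rate 1. Within each family the members are ternary and have disjoint supports, so every ternary combination of them is ternary. The families are independent. Running an optimal strategy on each, with its members in the role of issues, proves (1).

For $n=3$, race $e_1$ and $e_2$. By symmetry suppose that $e_2$ wins, and race $e_1-e_2$ against $e_3$. If $e_3$ wins, race $e_2$ against $e_3$, both now of rate 2. Otherwise $(e_3-e_1+e_2)\cdot X$ and $2X_2$ are independent exponentials of rate 1, so the query $e_3-e_1-e_2$ is perfect.

Induction in (1), from $D(1)=0$, gives the bound for powers of 2 and $D(n)\ge n-1$. Substituting the latter into (1) gives $D(n)\ge n$ for $n\ge4$. □

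### B. Merging Chains

This strategy stops after about $\log n$ levels, because each level halves the families. To go further, we multiply the rates by a large factor while only doubling the supports.

**Definition 4** (Chain)**.** A chain of length $L$ and rate $\lambda$ is a sequence of *points* $p_0,\dots,p_L\in\mathbb Z^n$ such that:

- every difference $p_s-p_t$ is ternary;
- the *links* $p_t-p_{t-1}$ are distinct members of the current frame, all of rate $\lambda$.

Its *head* is $p_0$, and its support is the union of the supports of its points. Chains are *disjoint* if their supports are.

A translate of a chain is a chain, and so is any segment of consecutive points.

Let $B=2^b\ge2$, and take pairwise disjoint chains $(p^i_t)_t$, $i\in[B]$, of a common rate $\lambda$. Place them at the leaves of a complete binary tree of height $b$. An internal node holds at most one *candidate* from each child, and initially holds none. A *merge of length $M$* consists of $M$ calls of Algorithm 1 at the root.

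**Algorithm 1** Next$(\nu)$

1. If $\nu$ is leaf $i$ and this is its $t$-th call, *draw* the point $p^i_t$ and return $p^i_t-p^i_0$. If there is no such point, the merge *fails* and stops.
2. If $\nu$ is internal, call Next at each child from which $\nu$ holds no candidate, and hold the result as a candidate.
3. Let $x,y$ be the two candidates. Ask the query $y-x$.
4. If the answer is yes, release $x$ and return it. Otherwise release $y$ and return it.

**Lemma 2.** Every query of a merge of length $M$ is a perfect query in $\mathcal Q_{n,1}$, and no leaf is called more than $M$ times. If the merge does not fail and the root returns $z_1,\dots,z_M$, then:

1) $0,z_1,\dots,z_M$ is a chain of rate $B\lambda$.
2) Each $z_k$ equals $p^i_t-p^i_0$ for a different drawn point, and fewer than $B$ drawn points are not used in this way.
3) At least $bM$ queries were asked.
4) All members other than the links ending at drawn points are unchanged, and none of them is a link of the new chain.

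*Proof.* Consider two vectors of the form $p^i_t-p^i_0$, with $t\ge0$. If they come from the same chain, their difference is ternary by definition. Otherwise they are ternary with disjoint supports, and their difference is again ternary. Hence all queries are ternary, as are all differences among $0,z_1,\dots,z_M$.

The *position* of a node is the last vector that it returned, or 0 before its first return. We track members by letting nodes own them. At first each leaf owns the links of its chain. We claim that the following properties are maintained.

(a) When a node of height $d$ at position $z$ returns $x$, it owns the member $x-z$, of rate $2^d\lambda$, and passes it to its caller.

(b) An internal node of height $d$ at position $z$ owns the member $x-z$, of rate $2^{d-1}\lambda$, for each candidate $x$ that it holds. A child from which it holds no candidate is also at position $z$.

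Property (a) is clear at the leaves, and (b) holds initially. Consider a call at an internal node at position $z$. Each child that it calls is at position $z$, so by (a) the new candidate $x$ arrives together with the member $x-z$. In step 3 the node therefore owns two members $x-z$ and $y-z$ of rate $2^{d-1}\lambda$. The query is their race, which is perfect by Lemma 1.

Suppose that $x-z$ wins, the other case being symmetric. Its rate becomes $2^d\lambda$, which gives (a). The node moves to position $x$, which is also the position of the child that supplied $x$. It keeps the member $y-x$, of rate $2^{d-1}\lambda$. This gives (b).

A node races only members that it owns. So the members passed on by the root are never changed, and neither are those that no leaf passed on. This proves 1) and 4).

A call at a node makes at most one call at each child, which bounds the calls at a leaf. After a completed call at the root, each of the $B-1$ internal nodes holds at most one candidate, which proves 2). Finally, each $z_k$ was returned by $b$ internal nodes, and each return has its own query. This proves 3). □

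A merge uses up disjointness: the chain that it produces involves issues from many of its inputs. We will recover disjointness from the following sparsity condition.

**Definition 5** (Stock)**.** An $(L,w)$-stock is a family of chains of length $L$ and of a common rate, no two sharing a link, such that:

- the support of each point has at most $w$ issues;
- each issue lies in the support of at most $w$ points, counted with multiplicity over the chains.

Its *size* is its number of links, which is at most $n$.

The *greedy search* scans a family of chains and keeps each one that is disjoint from those already kept. It succeeds when it has kept $B$ chains.

**Lemma 3.** Take some of the chains of an $(L,w)$-stock, possibly shortened but of positive length. If the greedy search among them does not succeed, they have at most $2BL^2w^2$ links in total.

*Proof.* The support of a chain has at most $(L+1)w$ issues, so it meets the supports of at most $(L+1)w^2$ chains, its own included. Every chain meets one of the fewer than $B$ kept chains. There are thus at most $B(L+1)w^2$ chains, each with at most $L$ links. □

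### C. A Round for Arbitrary Answers

A round turns a stock into a new stock of $B$ times the rate. The answers may draw very unevenly from the chains of a merge, so partly used chains must be used again. Their heads are then determined by the answers. A head is subtracted from every point drawn from its chain, so unfavorable answers could spread one issue over too many points.

We prevent this by keeping a number $\gamma_v>0$ for each issue $v$. The *price* $\gamma(p)$ of a point is the sum of $\gamma_v$ over its support. Using a head raises its price, and expensive heads are discarded.

**Algorithm 2** Round for arbitrary answers

Input: integers $K,m,B$ and a $(Km,w)$-stock. An input chain is *live* while it has at least $m$ links left.

Set $\gamma_v=1$ for all $v$, and repeat:

1. While some live chain has a head $p$ with $\gamma(p)>m$, *discard* $p$: delete it from the chain, and multiply $\gamma_v$ by $1-K/m$ for every $v$ in its support.
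2. Run the greedy search on the live chains. If it does not succeed, stop.
3. Perform a merge of length $m$ on the $B$ chains found, and add the resulting chain to the output. Let $t_i$ be the number of $z_1,\dots,z_m$ that come from chain $i$.
4. For each $i$, multiply $\gamma_v$ by $1+t_i/m$ for every $v$ in the support of the head of chain $i$. Then shorten chain $i$ so that it starts at its last drawn point.

**Lemma 4.** Let $n\ge2$ and $B=2^b\ge2$. Let $K\ge\log(2n)$ and $m\ge KB$ be integers, and put $L=Km$. Suppose that

$$L\le w\qquad\text{and}\qquad 2BL^2w^2\le n/K.$$

Whatever the answers, Algorithm 2 turns an $(L,w)$-stock of size $N$ into an $(m,3Kw)$-stock of size $N'\ge N-5n/K$. It asks at least $bN'$ queries, all perfect.

*Proof.* Live chains have at least $m$ links, so no merge fails. By Lemma 2, the output chains have length $m$, have a common rate and share no link, and at least $bN'$ perfect queries are asked. Each merge outputs $m$ members, so there are at most $n/m$ merges.

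*Prices.* Let $\Gamma=\sum_v\gamma_v$, which is initially $n$. All $\gamma_v$ stay positive because $K/m\le1/2$. The heads used in a merge have disjoint supports and prices at most $m$. So step 4 increases $\Gamma$ by

$$\sum_i\frac{t_i}{m}\gamma(p_0^i)\le\sum_it_i=m.$$

The total increase is at most $n$. A discard decreases $\Gamma$ by $(K/m)\gamma(p)>K$. Hence $\Gamma\le2n$ throughout, and there are at most $2n/K$ discards.

*Size.* The difference $N-N'$ has four sources.

- Each discard loses one link, for a total of at most $2n/K$.
- Each merge draws fewer than $m+B$ points and outputs $m$ links, for a total loss of at most $Bn/m\le n/K$.
- Chains that are no longer live keep at most $mN/L\le n/K$ links.
- Chains still live at the end keep at most $n/K$ links, by Lemma 3.

Together these give $N-N'\le5n/K$.

*Sparsity.* Every nonzero output point has the form $p^i_t-p^i_0$, a difference of two points of the input stock. Its support has at most $2w$ issues.

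Fix an issue $v$. Each input point is drawn at most once, so at most $w$ of these output points have $v$ in the support of $p^i_t$. Let $\sigma_v$ be the number that have $v$ in the support of $p^i_0$. This is the sum of the $t_i$ over all updates of $\gamma_v$ in step 4. Each input point is discarded at most once, so at most $w$ discards update $\gamma_v$. We use the inequalities

$$1+x\ge2^x\quad(0\le x\le1),\qquad 1-y\ge4^{-y}\quad(0\le y\le\tfrac12).\tag{2}$$

At the end of the round they give

$$2n\ge\gamma_v\ge2^{\sigma_v/m}\,4^{-Kw/m}.$$

Thus $\sigma_v\le m\log(2n)+2Kw\le(2K+1)w$. Since $K\ge2$, the issue $v$ lies in at most $(2K+2)w\le3Kw$ output points. □

### D. A Round for Typical Answers

Under the prior, a merge draws almost equally from all of its chains. We can then use each chain once and choose the new heads ourselves. This replaces the factor $3K$ by a constant.

**Lemma 5.** Let $B=2^b\ge8$ and $L\ge B^4$, and put $m=\lfloor(1-3/B)L\rfloor$. Suppose that

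$$2BL\log n\le w\qquad\text{and}\qquad 2BL^2w^2\le n/B.$$

Given an $(L,w)$-stock of size $N$ with all heads 0, there is a procedure that asks only perfect queries and fails with probability at most $ne^{-2B}$, conditionally on the earlier answers. If it does not fail, it produces an $(m,4w)$-stock with all heads 0 and size $N'\ge N-5n/B$, and it asks at least $bN'$ queries.

*Proof.* Set $\gamma_v=1$ for all $v$, and put $M=(B+1)m$. While the greedy search succeeds among the unused input chains, perform a merge of length $M$ on the chains found, and mark them as used. If a merge fails, the procedure fails.

Let $z_0=0,z_1,\dots,z_M$ be the result of a merge. For an offset $j\in\{0,\dots,m-1\}$, let $s_v(j)$ be the number of $i\in\{0,\dots,B-1\}$ such that $v$ is in the support of $z_{j+im}$. Let $\bar s_v$ be its average over $j$. By averaging, there is an offset with

$$\sum_v\gamma_v\,(s_v(j)-\bar s_v)\le0.\tag{3}$$

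Take the first such $j$. Output the $B$ segments $z_{j+im},\dots,z_{j+(i+1)m}$, each translated to have head 0. Then multiply every $\gamma_v$ by $1+(s_v(j)-\bar s_v)/(2B)$.

*Size and queries.* A merge turns $BL$ links into $Bm\ge(1-4/B)BL$ links, and asks at least $bM\ge bBm$ queries. By Lemma 3, at most $n/B$ links remain in unused chains. This gives both counts.

*Sparsity.* The input heads are 0, so each $z_k$ with $k\ge1$ is an input point, and each input point occurs at most once in this way. An output point is a difference of two of the $z_k$, so its support has at most $2w$ issues. Also, for each $v$, the sum of $\bar s_v$ over all merges is at most $w/m$.

Let $H_v$ be the sum of the chosen values $s_v(j)$ over all merges. By (3), $\sum_v\gamma_v$ never increases. For $x,y\in[0,1/2]$, (2) gives $1+x-y\ge(1+x)(1-y)\ge2^x4^{-y}$. Hence

$$n\ge\gamma_v\ge2^{(H_v-2w/m)/(2B)}.$$

It follows that $H_v\le2w/m+2B\log n$. The first point of a segment is subtracted from $m$ other points. So the number of output points whose support contains $v$ is at most

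$$w+mH_v\le3w+2BL\log n\le4w.$$

*Failure.* The queries are perfect, so their answers are independent fair bits. The pattern of calls in a merge depends only on these bits. If the merge fails, continue this pattern with fresh fair bits, as if the chains were infinite, until the root has returned $M$ times.

The node that uses each bit is determined by the earlier bits. The process therefore has the same law as one in which every internal node has its own independent sequence of fair bits. A node interleaves the outputs of its children according to its sequence. By induction on the height, the leaves from which its successive outputs originate are independent and uniform among the leaves below it.

So the number $t_i$ of outputs of the root that come from leaf $i$ is binomial with parameters $M$ and $1/B$. Its mean is $M/B\le L-2L/B$. Fewer than $B$ draws do not reach the root. If leaf $i$ is called more than $L$ times, then

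$$t_i>L-B\ge M/B+L/B.$$

By Hoeffding's inequality [14], a binomial variable with $M$ trials exceeds its mean by $s$ with probability at most $e^{-2s^2/M}$. As $M\le BL$, the event above has probability at most $e^{-2L/B^3}\le e^{-2B}$. There are $B$ leaves and at most $n/B$ merges, so a union bound finishes the proof. □

### E. The General Strategy

Iterating the two kinds of rounds gives our main result.

**Theorem 1.** Under assumptions 1)–3), there are a constant $c>0$ and a perfect strategy, running in time polynomial in $n$, such that for all sufficiently large $n$:

(i) For every $\theta^*\in\Delta^{n-1}$,
$$T(\theta^*)\ge c\,\frac{n\log^2n}{\log\log n}.$$

(ii) Outside a set of weights of prior mass at most $\exp(-n^{1/30})$,
$$T(\theta^*)\ge c\,n\log^2n.$$

*Proof.* For any $L_0\le n$, split the issues into blocks of size $L_0$, leaving out fewer than $L_0$ of them. The indicator vectors of the initial segments of a block form a chain of rate 1 with head 0. These chains form an $(L_0,L_0)$-stock of size more than $n-L_0$. Both strategies below start from such a stock.

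*A strategy for (i).* Put

$$K=\lceil\log(2n)\rceil,\quad b=\left\lfloor\frac{\log n}{12}\right\rfloor,\quad B=2^b,\quad R=\left\lfloor\frac{b}{\log(3K)}\right\rfloor.$$

For $0\le r\le R$, let $L_r=BK^{R+1-r}$ and $w_r=(3K)^rL_0$. Since $(3K)^R\le B$, we have $L_r\le KB^2$ and $L_r\le w_r\le KB^3$. For large $n$,

$$2BL_r^2w_r^2\le2K^4B^{11}\le2K^4n^{11/12}\le n/K.$$

For $r<R$, Lemma 4 therefore applies with $m=L_{r+1}\ge KB$. It turns an $(L_r,w_r)$-stock into an $(L_{r+1},w_{r+1})$-stock. Since $R/K\to0$, every one of these stocks has size at least

$$n-L_0-5Rn/K=(1-o(1))n.$$

Whatever the answers, the number of perfect queries in the $R$ rounds is at least

$$(1-o(1))\,nbR=\left(\frac1{144}-o(1)\right)\frac{n\log^2n}{\log\log n}.$$

*A strategy for (ii).* Now put $b=\lfloor(\log n)/27\rfloor$ and $B=2^b$, and let

$$L_0=2B^4,\qquad L_{r+1}=\lfloor(1-3/B)L_r\rfloor,\qquad w_r=4^rB^6.$$

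The initial stock is also an $(L_0,w_0)$-stock. For large $n$ and $0\le r\le b$, we have $L_r\ge(1-4b/B)L_0\ge B^4$. We also have $2BL_r\log n\le B^6\le w_r\le B^8$, and so

$$2BL_r^2w_r^2\le8B^{25}\le n/B.$$

Apply Lemma 5 for $b$ rounds, stopping if a round fails. Since $2B>n^{1/27}$, the probability of a failure is at most $bne^{-2B}\le\exp(-n^{1/28})$. If there is no failure, every stock has size at least $n-L_0-5bn/B=(1-o(1))n$. The number of perfect queries is then at least

$$(1-o(1))\,nb^2=\left(\frac1{729}-o(1)\right)n\log^2n.$$

*Both guarantees together.* Run the first strategy on $\lfloor n/2\rfloor$ issues and the second on the remaining issues. The two groups of coordinates of $X$ are independent, so all queries remain perfect. This proves (i) and (ii).

Finally, there are $O(\log n)$ rounds. Each makes at most $n$ draws, discards and merges. Each $\gamma_v$ is a product of at most $2n$ rationals of $O(\log n)$ bits, and the searches for chains and offsets are direct scans. The running time is therefore polynomial. □

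**Corollary 1.** Under the same assumptions, let $n$ be large and let $k\le cn\log^2n/\log\log n$. For every $\theta^*$, the first $k$ queries of this strategy solve Problem 1 of [1] within $\mathcal Q_{n,1}$, and leave a posterior set of prior mass exactly $2^{-k}$.

## IV. Limits of the Guarantee

The space $\mathcal Q_{n,1}$ is finite, so perfect queries eventually run out. One region of the simplex gives an explicit bound.

**Proposition 2.** For every $n$, $D(n)\le\binom n2$.

*Proof.* Let $C$ be the set of weights with $\theta_k>\sum_{i<k}\theta_i$ for all $k$. On $C$, the sign of a nonzero ternary form is that of its last nonzero coefficient. So if $\theta^*\in C$, every posterior set contains $C$.

To compute $\Pi(C)$, substitute $Y_k=X_k-\sum_{i<k}X_i$. This map has determinant 1 and sends the cone over $C$ to the positive orthant. Moreover $\sum_kX_k=\sum_k2^{n-k}Y_k$. Hence

$$\Pi(C)=\prod_{k=1}^n\int_0^\infty e^{-2^{n-k}y}\,dy=2^{-\binom n2}.$$

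A perfect strategy ends with a posterior set of mass $2^{-T(\theta^*)}$, so $T(\theta^*)\le\binom n2$ on $C$. □

Table I compares the bounds for small domains. In particular, $D(3)=3$.

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| Lower bound of [1] | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
| Lower bound of Proposition 1 | 1 | 3 | 4 | 6 | 9 | 10 | 12 |
| Upper bound of Proposition 2 | 1 | 3 | 6 | 10 | 15 | 21 | 28 |

TABLE I. BOUNDS ON $D(n)$.

For efficient strategies, an elementary volume argument points to a much lower limit.

**Proposition 3.** Let $n\ge2$, and suppose that a perfect strategy asks $k\ge1$ queries at $\theta^*$. Then one of these queries is a nonzero ternary vector $a$ with $|a\cdot\theta^*|\le2^{1-k/(n-1)}$.

*Proof.* Perfect queries are nonzero. Let $\delta\le1$ be the least value of $|a\cdot\theta^*|$ among them, and assume that $\delta>0$. For $\eta\in\Delta^{n-1}$, put $\theta=(1-\delta/2)\theta^*+(\delta/2)\eta$. Each query $a$ satisfies

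$$(1-\delta/2)\,|a\cdot\theta^*|\ge\delta/2\ge(\delta/2)\,|a\cdot\eta|.$$

So $a\cdot\theta$ is zero or has the sign of $a\cdot\theta^*$. Up to a null set, the posterior set thus contains a copy of the simplex scaled by $\delta/2$. This gives $(\delta/2)^{n-1}\le2^{-k}$. □

*Number balancing* is the problem of finding, for given $x\in[0,1]^n$, a nonzero ternary $a$ with $|a\cdot x|$ small. To our knowledge, the best polynomial-time bound is still the $2^{-\Theta(\log^2n)}$ of Karmarkar and Karp [8], for both arbitrary and random inputs (see [15]).

Given $x\ne0$, we can simulate a user with weights $x/\sum_ix_i$ and return the best query asked. By Proposition 3, a polynomial-time perfect strategy with $\omega(n\log^2n)$ queries for every user would achieve $2^{-\omega(\log^2n)}$. If it reached that length only for most users, it would achieve this for most inputs with independent exponential entries. The order in Theorem 1(ii) thus cannot be raised in polynomial time without passing the Karmarkar–Karp bound.

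Vafa and Vaikuntanathan [15] show that, under a subexponential worst-case lattice assumption, discrepancy $2^{-\log^{3+\varepsilon}n}$ cannot be reached in polynomial time on Gaussian inputs, even with ternary coefficients. The simulation above can be applied to the absolute values of such inputs. If their hardness statement holds for every $\varepsilon>0$, then for no $\varepsilon>0$ can a polynomial-time perfect strategy guarantee $n\log^{3+\varepsilon}n$ queries for all large $n$.

## V. Conclusion and Discussion

We have studied how long an agent can query optimally when it has a uniform prior on additive issue weights and knows only the best and worst outcomes. For large $n$, the guaranteed length rises from the $n-1$ of [1] to $\Omega(n\log^2n/\log\log n)$, with no further assumption and with information potential exactly 1 at every step. For almost all users the length is $\Omega(n\log^2n)$. These strategies are different from OQS-n, and we make no claim about the later queries of that algorithm.

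Theorem 1 is asymptotic and its constant is small, so Proposition 1 is the strategy to use in domains of ordinary size. Two questions remain open. One is whether the factor $\log\log n$, which comes from the growth of $w$ in Lemma 4, can be removed for arbitrary answers. The other is the true order of $D(n)$ without a limit on computation, which our results place between $n\log^2n/\log\log n$ and $n^2$.
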